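# The Quadratic Score of a Gaussian Clustering in High Dimension: Failure of the Bootstrap and a Correction with the Optimal Separation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quadratic score compares partitions produced by different clustering methods, and bootstrap resampling is used to protect it from overfitting. We study it when the dimension $p$ grows with the sample size $n$. On pure Gaussian noise with $\sqrt n\ll p\ll n/\log n$, the bootstrap criteria prefer an unbalanced random split to a single cluster. We then replace resampling with a closed-form correction. Suppose that $p\le cn$ and that the data form an unknown number of Gaussian groups, each holding at least a known fixed fraction of the sample. Means and covariances are arbitrary and unknown, and the pairwise Bhattacharyya distances are at least $\beta\ge C(1+p/\sqrt n)$. We maximize the corrected and penalized score over a class of nondegenerate partitions. The maximizer finds the number of groups with probability $1-O(e^{-n})$, and its expected misclassification rate is at most $\exp(-c\min\{\beta,n\beta^2/p^2\})+O(e^{-n})$. In the worst case, no procedure improves this exponent by more than a constant factor, and none can tell one group from two when $\beta=o(p/\sqrt n)$. The results are statistical, and no efficient maximization algorithm is claimed.

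**Keywords:** cluster validation; number of clusters; bootstrap; high-dimensional analysis; minimax rates

**MSC:** 62H30; 62C20; 62F40

## 1. Introduction

A cluster analysis usually ends with a choice among competing partitions. The choice is hardest when groups may differ in shape as well as in location, because each additional group brings a full covariance matrix that can adapt to noise. A validation criterion has to distinguish this adaptation from real structure.

Coraggio and Coretto [1] proposed ranking partitions by the quadratic discriminant score and controlling overfitting by the bootstrap. They studied the asymptotics of the resulting criteria, BQH and BQS, in [2]. That analysis fixes the dimension and assumes that the clustering method and its bootstrap version converge. It does not determine whether the selected partition is correct. The score is closely related to the classification likelihood [3], to the ICL criterion [4,5] and to cross-entropy clustering [6].

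This article asks when quadratic scoring can find Gaussian groups of arbitrary shapes, and whether another method could do better. We first show that the bootstrap criteria break down at $p\asymp\sqrt n$. We then construct a corrected score that works until $p$ is a small constant multiple of $n$. Its guarantee holds simultaneously over partitions, so it needs no convergence assumption on the method that proposes them. Together with a matching lower bound, this determines the minimax error exponent, up to constants, for Gaussian groups of comparable sizes with unrestricted means and covariances. In terms of the Bhattacharyya separation $\beta$, the exponent is $\min\{\beta,n\beta^2/p^2\}$.

The closest optimality results concern narrower settings. For groups separated by their means, high-dimensional rates were obtained in [7–9], and minimax order estimation for location mixtures is studied in [10]. Davis, Díaz and Wang [11] treat two groups with a common unknown covariance when $n$ is nearly linear in $p$. Chen and Zhang [12] find the sharp exponent for unequal covariances, in low dimension and under eigenvalue conditions. Arbitrary Gaussians separated in total variation can be clustered efficiently from a sample whose size is a large power of $p$ [13]. Learning their mixture density takes of the order of $p^2$ observations, up to logarithms [14]. Our results include the range $p\ll n\ll p^2$, where the density cannot be learned. To our knowledge, the optimal separation for unrestricted covariances was not known in this range.

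Section 2 introduces the scores and the model. Section 3 states the results, Section 4 discusses their scope, and Section 5 concludes. Proofs are in Appendix A.

## 2. Evaluating Partitions in High Dimension

The sample is $X_1,\dots,X_n\in\mathbb R^p$. We write $|\cdot|$ for cardinality and for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm. As in [1,2], a cluster is described by a triplet $\theta_k=(\pi_k,\mu_k,\Sigma_k)$, and

$$
\mathrm{qs}(x,\theta_k)=\log\pi_k-\tfrac12\log\det\Sigma_k-\tfrac12(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k).
$$

The score of $\theta=(\theta_1,\dots,\theta_K)$ is

$$
S_n(\theta)=\frac1n\sum_{i=1}^n\sigma\big(\mathrm{qs}(X_i,\theta_1),\dots,\mathrm{qs}(X_i,\theta_K)\big),
$$

where $\sigma(q)=\max_kq_k$ for the hard score and $\sigma(q)=\sum_kq_ke^{q_k}/\sum_ke^{q_k}$ for the smooth score.

For a set $A$ of indices, let $\bar X_A$ be its mean and $W_A=\sum_{i\in A}(X_i-\bar X_A)(X_i-\bar X_A)^\top$. Its triplet is $\hat\theta_A=(|A|/n,\bar X_A,W_A/|A|)$.

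**Definition 1** (Separated Gaussian groups). *Fix $\varepsilon\in(0,1/4]$ and $\beta>0$. The class $\mathcal F(\varepsilon,\beta)$ consists of the data-generating processes with the following properties, for some $K\ge1$.*

**(A1)** *The $X_i$ are independent. There is a nonrandom partition $\mathcal G=\{G_1,\dots,G_K\}$ of the indices such that $X_i\sim N(\mu_k,\Sigma_k)$ for $i\in G_k$, with $\Sigma_k$ positive definite.*

**(A2)** *$|G_k|\ge\varepsilon n$ for all $k$.*

**(A3)** *For $j\ne k$, the Bhattacharyya distance $\tfrac14\Delta_{jk}^2+\Psi_{jk}$ is at least $\beta$, where*

$$
\Delta_{jk}^2=(\mu_j-\mu_k)^\top(\Sigma_j+\Sigma_k)^{-1}(\mu_j-\mu_k),\qquad
\Psi_{jk}=\frac12\log\frac{\det\{(\Sigma_j+\Sigma_k)/2\}}{\sqrt{\det\Sigma_j\det\Sigma_k}}.
$$

**Remark 1.** The Bhattacharyya distance is minus the logarithm of the Hellinger affinity $\int\sqrt{f_jf_k}$ of the two densities. No bound is placed on means, eigenvalues or condition numbers. A sample from a Gaussian mixture with weights at least $2\varepsilon$ satisfies (A1) and (A2) given its labels, outside an event of exponentially small probability.

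For a partition $\mathcal P$ with $K$ blocks, $\mathrm{err}(\mathcal P)$ is the fraction of misplaced indices under the best matching of its blocks to $\mathcal G$. If $|\mathcal P|\neq K$, we set $\mathrm{err}(\mathcal P)=1$.

### Bootstrap Resampling and the Debiased Score

Algorithm 1 of [2] fits a method on $B$ bootstrap samples and evaluates each fit on the original sample. This gives replicates $S_n^{(1)},\dots,S_n^{(B)}$. BQH and BQS select the method with the largest lower confidence limit, using the hard and the smooth score, respectively. We take this limit to be a lower quantile of the replicates. Our conclusion about these criteria also holds for the basic bootstrap limit and for the average of the replicates.

The alternative that we study requires no refitting.

**Definition 2** (Debiased quadratic score). *For a block $A$ with $|A|>p$, and a partition $\mathcal P$ into such blocks, let*

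$$
q(A)=\sum_{i\in A}\mathrm{qs}(X_i,\hat\theta_A)-\frac{|A|}2\Big\{p+(|A|-p)\log\Big(1-\frac p{|A|}\Big)\Big\},\tag{1}
$$

$$
\mathrm{DQ}(\mathcal P)=\frac1n\sum_{A\in\mathcal P}q(A)-\kappa|\mathcal P|,\tag{2}
$$

*where $\kappa>0$. Given $\rho>0$, a partition is **admissible** if every block $A$ has $|A|\ge\varepsilon n$ and satisfies*

$$
W_{A'}\succeq\rho W_A\quad\text{for all }A'\subseteq A\text{ with }|A'|\ge\varepsilon^2n.\tag{3}
$$

**Remark 2.** The braces in (1) contain the Marchenko–Pastur approximation to the downward bias of a sample log-determinant, which was used to correct likelihood ratio tests in [15]. Condition (3) is an anti-concentration requirement, in the spirit of [13]. It excludes blocks that are far wider in some direction than a substantial part of themselves. We impose it because a log-determinant reacts only logarithmically to distant points. Admissibility and the ranking given by (2) are both affine invariant.

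## 3. Theoretical Analysis

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\varepsilon$ and may change between occurrences. We write

$$
\omega=1+\frac p{\sqrt n},\qquad R=\min\Big\{\beta,\frac{n\beta^2}{p^2}\Big\}.
$$

### 3.1. Analysis of the Resampling Algorithm

Let $\pi=(\pi_1,\dots,\pi_K)$ be a fixed probability vector with positive entries. The *random method* $m_\pi$ gives each distinct point of its input an independent label drawn from $\pi$. It returns the sample triplets of the resulting groups, counting multiplicities. For $K=1$, this is the usual one-cluster fit.

**Proposition 1.** *Let the $X_i$ be i.i.d. $N(\mu,\Sigma)$, let $p\log n/n\to0$, and put $\lambda=p^2/n$. Let $S_n^\circ$ be the score of the single triplet $(1,\mu,\Sigma)$. For both scores, each bootstrap replicate of $m_\pi$ satisfies*

$$
S_n^{(b)}=S_n^\circ+\Phi_\pi(\lambda)+O_P(\sqrt\lambda)+o_P(1+\lambda),
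$$

*where, for independent $w\sim\mathrm{Poisson}(1)$ and $J\sim\pi$,*

$$
\Phi_\pi(\lambda)=\mathbb E\,\sigma\Big(\Big[\log\pi_k+\frac{\lambda}{2\pi_k}\big(w\,\mathbb I\{J=k\}-1\big)\Big]_{k\le K}\Big).
$$

*Suppose that $B$ is fixed, $K\ge2$ and $\pi$ is not uniform, and compare $m_\pi$ with the one-cluster fit. With probability tending to one, BQH and BQS select the one-cluster fit if $\lambda\to0$, and the random method if $\lambda\to\infty$.*

**Remark 3.** A point in the resample is favored by the cluster that it helped to fit, while an omitted point is penalized. For one cluster, these effects cancel. With several clusters, omitted points move to the largest one, where their penalty is smallest. The net gain is asymptotic to $\lambda(K-1/\max_k\pi_k)/(2e)$. Other high-dimensional failures of the bootstrap are described in [16].

### 3.2. Properties of the Debiased Score

Let $k_i$ be the group of observation $i$, and put $\xi_i=\Sigma_{k_i}^{-1/2}(X_i-\mu_{k_i})$. Define

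$$
\Lambda(A)=q(A)+\frac12\sum_{i\in A}\big(\log\det\Sigma_{k_i}+|\xi_i|^2\big).
$$

The added terms have the same total for every partition. We may therefore use $\Lambda$ in place of $q$ when comparing partitions.

**Proposition 2.** *Assume (A1) and $p\le cn$, and let $0<t\le c$. Let $A_0\subseteq G_k$ be nonrandom, with $|A_0|\ge\varepsilon^2n$. In (i) and (ii), let $A=A_0\cup I$, where $I$ is a nonrandom set of $r\ge1$ further indices.*

*(i) For any such $I$,*

$$
\mathbb Ee^{t[\Lambda(A)-\Lambda(A_0)]}\le C\exp\Big\{\frac{Ct^2rp^2}n+Ctr-ct\sum_{i\in I}\Big[\Psi_{kk_i}+\min\Big(\Delta_{kk_i}^2,\frac nr\Big)\Big]\Big\}.
$$

*(ii) If $I\subseteq G_k$, then $\mathbb Ee^{-t[\Lambda(A)-\Lambda(A_0)]}\le\exp\{Ct^2rp^2/n+Ctr\}$.*

*(iii) $\mathbb Ee^{\pm t\Lambda(A_0)}\le\exp\{Ct^2p^2+Ctn\}$.*

Part (i) is the central estimate. The covariance estimation error $p^2/n$ enters only through the term in $t^2$, so it acts as a variance rather than a bias. This is why a separation of order $p/\sqrt n$ suffices even when $p^2/n$ is much larger. A qualitative precursor is Perlman's theorem on the unbiasedness of likelihood ratio tests for the equality of normal populations [17].

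### 3.3. Consistency and Optimality

**Theorem 1.** *There are $\rho,c,C>0$, depending only on $\varepsilon$, with the following property. Assume (A1)–(A3), $p\le cn$ and*

$$
C\omega\le\kappa\le\beta/C.
$$

*Then there is a random variable $e_n\ge0$ with $\mathbb Ee_n\le e^{-cR}$ such that, with probability at least $1-Ce^{-n}$:*

*(i) $\mathcal G$ is admissible;*

*(ii) every admissible $\mathcal P$ with $|\mathcal P|\ne K$ satisfies $\mathrm{DQ}(\mathcal P)\le\mathrm{DQ}(\mathcal G)-\kappa/2$;*

*(iii) every admissible $\mathcal P$ satisfies*

$$
\mathrm{err}(\mathcal P)\le e_n+\frac2\kappa\big[\mathrm{DQ}(\mathcal G)-\mathrm{DQ}(\mathcal P)\big]_+ .
$$

*In particular, let $\hat{\mathcal P}$ maximize $\mathrm{DQ}$ over the admissible partitions, and let it be arbitrary if there are none. Then*

$$
P(|\hat{\mathcal P}|\ne K)\le Ce^{-n},\qquad\mathbb E\,\mathrm{err}(\hat{\mathcal P})\le e^{-cR}+Ce^{-n}.
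$$

The choice $\kappa=C\omega$ requires no knowledge of $K$, $\beta$ or the group parameters. The next result applies to every procedure, whether or not it uses a score.

**Theorem 2.** *Let $2\le p\le n/48$.*

*(i) There are universal constants $c,C>0$ such that, for every $\beta>0$ and every estimator $\tilde{\mathcal P}$,*

$$
\sup_{\mathcal F(\varepsilon,\beta)}\mathbb E\,\mathrm{err}(\tilde{\mathcal P})\ge ce^{-CR}.
$$

*This holds even if it is known that $K=2$ and that both means are zero.*

*(ii) If $n\to\infty$ and $\beta=o(p/\sqrt n)$, then every estimator $\tilde K$ satisfies*

$$
\liminf_n\ \sup_{\mathcal F(\varepsilon,\beta)}P(\tilde K\ne K)\ge\tfrac12 .
$$

Combining the two theorems, for $2\le p\le cn$, $\beta\ge C\omega$ and $R\le n$,

$$
e^{-CR}\le\inf_{\tilde{\mathcal P}}\ \sup_{\mathcal F(\varepsilon,\beta)}\mathbb E\,\mathrm{err}(\tilde{\mathcal P})\le e^{-cR}.\tag{4}
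$$

## 4. Discussion

For $2\le p\le cn$, the worst-case misclassification rate can be made to vanish if and only if $\beta/(1+p/\sqrt n)\to\infty$. Since $P(\mathrm{err}>0)\le n\,\mathbb E\,\mathrm{err}$, the maximizer in Theorem 1 recovers every label with probability tending to one when

$$
\beta\ge C\big(\log n+p\sqrt{(\log n)/n}\big).
$$

The exponent $R$ has the form known for spherical groups [7,8], with $p^2$ in place of $p$.

The correction in (1) expands as $p^2/4+p^3/(12|A|)+\cdots$. Its first term is about half the number of covariance parameters. The second depends on the block size, and its contribution to (2) exceeds $\omega$ once $p\gg n^{3/4}$. In that range, the correction differs substantially from a penalty that counts parameters.

The results have several limits. The proofs use Gaussianity and a fixed lower bound on the group proportions. The constants, including the one in $\kappa$, have not been made numerical. Optimality refers to the class $\mathcal F(\varepsilon,\beta)$, and smaller separations suffice when a common covariance is assumed [11]. Proposition 1 concerns unconstrained sample covariances and does not cover regularized fits. Finally, (2) is easy to evaluate, but we give no polynomial-time method for maximizing it or for checking (3). Theorem 1(iii) bounds the cost of imperfect maximization.

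## 5. Conclusions

For $\sqrt n\ll p\ll n/\log n$, the bootstrap quadratic criteria can reward a partition that carries no information about the data. The quadratic score itself remains useful in higher dimensions. After a closed-form correction, a penalty and a nondegeneracy restriction, it selects the number of separated Gaussian groups of comparable sizes for $p\le cn$. It also attains the best possible worst-case error exponent, up to constants. Whether an efficient algorithm can attain (4) is left open.

## Appendix A. Proofs

We use Bartlett's decomposition of the Wishart law $\mathcal W_p(m)$ with identity scale [18], together with the following standard facts.

**(T1)** A $p\times N$ standard Gaussian matrix with $p\le N$ has expected smallest singular value at least $\sqrt N-\sqrt p$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt p+u$ of $\sqrt N$ [19].

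**(T2)** Chernoff bounds give $P(\chi^2_k\le yk)\le(ey)^{k/2}$, and $P(\chi^2_k\ge5x)\le e^{-x}$ for $x\ge k$. If $z$ is standard Gaussian and $H$ is symmetric with trace zero and $\|H\|\le1$, then $\mathbb Ee^{tz^\top Hz}\le e^{2t^2|H|^2}$ for $|t|\le1/4$.

**(T3)** For an integrable, locally Lipschitz function $f$ of a standard Gaussian vector, $\mathbb Ee^{t(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2t^2|\nabla f|^2/8}$. This is the Maurey–Pisier inequality [20].

**(T4)** Let $W\sim\mathcal W_p(m)$ with real $m>p-1$, and let $H$ be $k\times p$ of rank $k$. Then $HW^{-1}H^\top$ has the law of $(HH^\top)^{1/2}V^{-1}(HH^\top)^{1/2}$, where $V\sim\mathcal W_k(m-p+k)$ ([18], Theorem 3.2.11).

**Proof of Proposition 1.** By affine equivariance, take $\mu=0$ and $\Sigma=I$. Let $w_i$ be the multiplicity of $X_i$ in the resample and $J_i$ its label, drawn also when $w_i=0$. These variables are independent of the data. Their empirical law and its moments converge in probability to those of $(w,J)$, and $\max_iw_i=O_P(\log n)$.

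Fix $k$. Let $v_i$ be proportional to $w_i\mathbb I\{J_i=k\}$, with sum one, and put $\nu=\sum_iv_i^2$. Then $n\nu\to2/\pi_k$ in probability and $\sum_iv_i^4=O_P(n^{-3})$. We condition on the multiplicities and labels. Put

$$
\bar x=\sum_jv_jX_j,\qquad E=\sum_jv_j(X_jX_j^\top-I).
$$

The fitted covariance is $I+E-\bar x\bar x^\top$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|E\|=O_P(\sqrt{p\nu}+p\max_jv_j)$, and $|\bar x|^2\sim\nu\chi_p^2$. Hence $\|E\|+|\bar x|\le\eta_n$ with probability tending to one, for some $\eta_n\to0$.

Let $x=X_i$, with $i$ uniformly distributed. Write $O_q(\cdot)$ for a bound in $L^q$ over $i$ and the data. The variables

$$
h_{jl}=\operatorname{tr}[(X_jX_j^\top-I)(X_lX_l^\top-I)],\qquad j<l,
$$

are centered and uncorrelated, with variance $2p(p+1)$. Also $h_{jj}=p^2+O_2(p^{3/2})$. Therefore

$$
x^\top Ex-\operatorname{tr}E=\sum_jv_jh_{ij}=p^2v_i+O_2(\sqrt\lambda),\qquad\operatorname{tr}E^2=p^2\nu+O_2(\sqrt\lambda).
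$$

Let $E'$ be $E$ without its $i$-th term. Decomposing each $X_j$ along $x$ and its orthogonal complement gives

$$
|E'x|^2\overset d=\chi_p^2\Big[\Big(\sum_{j\ne i}v_j(g_j^2-1)\Big)^2+\chi^2_{p-1}\sum_{j\ne i}v_j^2g_j^2\Big]=p^2\nu+O_1(\sqrt\lambda).
$$

Here the $g_j$ are standard Gaussian and all variables are independent. Moreover, $|Ex-E'x|=O_2(p^{3/2}/n)$, and $p^{3/2}/n=o(\sqrt\lambda)$.

Put $H=(I+E)^{-1}$, $a=x^\top H\bar x$ and $a'=\bar x^\top H\bar x$. By the Sherman–Morrison formula,

$$
2\,\mathrm{qs}(x,\hat\theta_k)=2\log\hat\pi_k-\log\det(I+E)-x^\top Hx-\log(1-a')+1-\frac{(1-a)^2}{1-a'}.
$$

On the event above, $a'=o(1)$ and $|a|\le|x^\top\bar x|+2\eta_n|Ex|$, with $x^\top\bar x=O_2(\sqrt{p/n})$. The last three terms are thus $o(1+\lambda)$ in $L^1$. On the same event,

$$
-\log\det(I+E)-x^\top Hx=-|x|^2+(x^\top Ex-\operatorname{tr}E)+\tfrac12\operatorname{tr}E^2-|Ex|^2+O\big(\eta_n(\operatorname{tr}E^2+|Ex|^2)\big).
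$$

Consequently, up to an average absolute error $O_P(\sqrt\lambda)+o_P(1+\lambda)$,

$$
\mathrm{qs}(X_i,\hat\theta_k)=-\tfrac12|X_i|^2+\log\pi_k+\frac\lambda{2\pi_k}\big(w_i\mathbb I\{J_i=k\}-1\big).
$$

Both versions of $\sigma$ commute with adding a constant, and both are Lipschitz. For the smooth version, this follows from $\partial_k\sigma=\tau_k(1+\log\tau_k-\sum_l\tau_l\log\tau_l)$, where $\tau$ is the softmax vector. Averaging over $i$ proves the expansion.

For $K=1$, $\Phi_\pi\equiv0$. For $K\ge2$, $\Phi_\pi$ is continuous and $\Phi_\pi(0)\le\log\max_k\pi_k<0$. Finally, $|\sigma(q)-\max_kq_k|\le\log K$ and $P(w=0)=\mathbb E(w-1)_+=1/e$. Separating $w=0$ from $w\ge1$ gives

$$
\lim_{\lambda\to\infty}\frac{\Phi_\pi(\lambda)}\lambda=\frac1{2e}\Big(K-\frac1{\max_k\pi_k}\Big),
$$

which is positive when $\pi$ is not uniform. As $B$ is fixed, the expansion holds for all replicates together, and the selection statements follow. □

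The proof of Proposition 2 rests on two lemmas. In both, $m\ge\varepsilon^2n/2$ and $r\ge1$ are integers, $N=m+r\le n$, and $p\le cn$. Let $Z_0$ and $Z$ be independent standard Gaussian matrices of sizes $p\times m$ and $p\times r$, and let $W=Z_0Z_0^\top$. Define

$$
F(W,X)=\frac m2\log\det W-\frac N2\log\det(W+XX^\top),\qquad a_{m,r}=\mathbb E\Big[F(W,Z)+\frac12|Z|^2\Big].
$$

For $v\in\mathbb R^p$ and $\Sigma\succ0$, put $X=v\mathbf 1^\top+\Sigma^{1/2}Z$ and

$$
D(v,\Sigma)=F(W,X)+\frac r2\log\det\Sigma+\frac12|Z|^2-a_{m,r},\qquad M_t(v,\Sigma)=\mathbb Ee^{tD(v,\Sigma)}.
$$

**Lemma A1.** *For $|t|\le c$, $M_t(0,I)\le\exp(Ct^2rp^2/n)$.*

**Proof.** Let $z_1,\dots,z_p\in\mathbb R^N$ be the rows of $[Z_0,Z]$. Let $\Pi_j$ project onto the orthogonal complement of $z_1,\dots,z_{j-1}$. Let $\Pi_j^0$ project onto the part of that complement supported on the first $m$ coordinates, and let $J$ project onto the last $r$ coordinates. The variables

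$$
U_j=|\Pi_j^0z_j|^2\sim\chi^2_{m-j+1},\qquad V_j=|(\Pi_j-\Pi_j^0)z_j|^2\sim\chi^2_r
$$

are all independent. Moreover, $\det W=\prod_jU_j$ and $\det(W+ZZ^\top)=\prod_j(U_j+V_j)$. Hence $2D(0,I)=\sum_j(\eta_j-\mathbb E\eta_j)+\sum_j\zeta_j$, where

$$
\eta_j=V_j+m\log U_j-N\log(U_j+V_j),\qquad\zeta_j=z_j^\top(J-\Pi_j+\Pi_j^0)z_j.
$$

By Cauchy–Schwarz, it suffices to bound the two sums separately.

*The sum of the $\zeta_j$.* The matrix in $\zeta_j$ is a difference of two projections of rank $r$, and depends only on earlier rows. Its squared Frobenius norm is $2\ell_j$, where $\ell_j=\operatorname{tr}[J(I-\Pi_j)]\le\ell_{p+1}$. By (T2) and successive conditioning,

$$
\mathbb E\exp\Big(2t\sum_j\zeta_j-16t^2\sum_j\ell_j\Big)\le1.
$$

Thus $\mathbb Ee^{t\sum_j\zeta_j}\le(\mathbb Ee^{16t^2p\ell_{p+1}})^{1/2}$.

Write $[Z_0,Z]=SO$ in polar form, where $O$ has orthonormal rows and is independent of $S$. Then $\ell_{p+1}=|OJ|^2$. By rotation invariance and (T1), $\mathbb ES=\varrho I$ with $\varrho\ge\sqrt N/2$. Jensen's inequality given $O$ yields

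$$
\mathbb Ee^{a\ell_{p+1}}\le\mathbb Ee^{4a|Z|^2/N}\le e^{8arp/N},\qquad0\le a\le N/16.
$$

Taking $a=16t^2p$ gives the required bound.

*The sum of the $\eta_j$.* By independence, it suffices to bound the logarithmic moment generating function of each centered $\eta_j$ by $Ct^2rp/n$. Drop the index, and let $\eta'$ be $\eta$ with $U$ replaced by $U'=\max(U,m/4)$. Since $|\partial\eta/\partial U|\le N/U$ and $U$ has at least $3m/4$ degrees of freedom, (T2) gives

$$
P(|\eta-\eta'|>x)\le P\big(U<\tfrac m4e^{-x/N}\big)\le e^{-cn-cx},\qquad x\ge0.
$$

The centered version of $\eta-\eta'$ therefore has moment generating function at most $1+Ct^2e^{-cn}$.

Put $u=\sqrt{U'}$, $y=\sqrt V$, $\alpha=y-\sqrt r$ and $\delta^2=(u-\sqrt m)^2+\alpha^2$. Then

$$
\partial_y\eta'=2y\Big(1-\frac N{u^2+y^2}\Big),\qquad
\partial_u\eta'=\frac{2(\sqrt m\,y-\sqrt r\,u)(\sqrt m\,y+\sqrt r\,u)}{u(u^2+y^2)}.
$$

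We have $u\ge\sqrt m/2$, $\;|\sqrt{u^2+y^2}-\sqrt N|\le\delta$, and $|\sqrt m\,y-\sqrt r\,u|\le\sqrt N\min(\delta,\sqrt{u^2+y^2})$. Both derivatives are thus at most $C(y+\sqrt r)\min(1,\delta/\sqrt n)$ in absolute value. As a function of the Gaussian vectors that generate $U$ and $V$,

$$
|\nabla\eta'|^2\le Cr\delta^2/n+C\alpha^2\min(1,\delta^2/n).
$$

The variables $\sqrt{\chi^2_k}-\sqrt k$ are uniformly sub-Gaussian, and $(\sqrt m-\sqrt{m-j+1})^2\le p$. For $0\le a\le c$, it follows that $\mathbb Ee^{ar\delta^2/n}\le e^{Carp/n}$ and

$$
\mathbb Ee^{a\alpha^2\min(1,\delta^2/n)}\le1+\frac an\mathbb E[\alpha^2\delta^2e^{a\alpha^2}]\le1+\frac{Cap}n.
$$

Now apply (T3) and Cauchy–Schwarz. □

**Lemma A2.** *Let $e^{h_1},\dots,e^{h_p}$ be the eigenvalues of $\Sigma$. Put $\psi(h)=\frac12\log\cosh(h/2)$ and*

$$
\Psi=\sum_j\psi(h_j),\qquad\Delta^2=v^\top(I+\Sigma)^{-1}v,\qquad\gamma=\min(\Delta^2,n/r).
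$$

*If $0<t\le c$ and $s=tN$ is an integer, then*

$$
M_t(v,\Sigma)\le C\exp\{Ct^2rp^2/n-ctr(\Psi+\gamma)\}.
$$

**Proof.** *Step 1: reduction to scalar covariances.* By rotation, take $\Sigma$ diagonal. We have

$$
e^{tF(W,X)}=(\det W)^{-tr/2}\det(I_r+X^\top W^{-1}X)^{-s/2}.
$$

Up to a constant, the first factor changes the law of $W$ to $\mathcal W_p(m-tr)$. Under this law, for fixed $X$ of full rank, the second determinant is distributed as $\det(I_r+V^{-1/2}X^\top XV^{-1/2})$, with $V\sim\mathcal W_r(m-tr-p+r)$. To see this, apply (T4) to $W$ when $r\le p$, and to $V$ when $r>p$.

Let $Y$ be an independent $r\times s$ standard Gaussian matrix, and put $H=V^{-1/2}YY^\top V^{-1/2}$. If $x_j$ are the rows of $X$, then

$$
\det(I_r+V^{-1/2}X^\top XV^{-1/2})^{-s/2}=\mathbb E_Y\exp\Big(-\frac12\sum_jx_j^\top Hx_j\Big).
$$

The rows are independent, so we can integrate them separately. This gives

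$$
M_t(v,\Sigma)=c_*\,\mathbb E_H\prod_{j=1}^pf_{h_j}\exp\big(-\tfrac12v_j^2Q_{h_j}\big),
$$

where $c_*$ and the law of $H$ do not depend on $(v,\Sigma)$, and

$$
f_h=e^{trh/2}\det\Big(I+\frac{e^hH}{1-t}\Big)^{-1/2},\qquad Q_h=\mathbf 1^\top H\Big(I+\frac{e^hH}{1-t}\Big)^{-1}\mathbf 1.
$$

Diagonalizing $H$ shows that $Q_h\ge Q_0/(1+e^h)$ and $Q_0\ge e^{-|h|}Q_h$. In particular, $\sum_jv_j^2Q_{h_j}\ge\Delta^2Q_0$. Hölder's inequality now gives

$$
M_t(v,\Sigma)\le\prod_j\Big(c_*\mathbb E_H\big[f_{h_j}^pe^{-\Delta^2Q_0/2}\big]\Big)^{1/p}\le\prod_jM_t\big(v^{(j)},e^{h_j}I\big)^{1/p}\tag{5}
$$

for any vectors with $|v^{(j)}|^2\le e^{-|h_j|}\Delta^2$.

*Step 2: scalar covariance and zero mean.* The matrix $T=W^{-1/2}Z$ has density $g(T)\propto\det(I+TT^\top)^{-N/2}$ [21]. Let $g_h$ be the density of $e^{-h/2}T$. Direct substitution gives

$$
D(0,e^hI)-D(0,I)=\log\{g_h(T)/g(T)\}.
$$

The exponential moment of order $1/2$ of this difference is thus the Hellinger affinity of $T$ and $e^{-h/2}T$.

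Put $a=\min(p,r)$ and $a'=\max(p,r)$, and transpose $T$ if necessary so that it is $a\times a'$. Its density shows that it has the law of $L^{-1}Z'$. Here $Z'$ is standard Gaussian, and $L$ is independent and lower triangular with $L^\top L\sim\mathcal W_a(N-a')$. By Bartlett's decomposition, the squared diagonal entries of the Cholesky factor of $TT^\top$ are independent ratios

$$
y_l\sim\chi^2_{a'-l+1}/\chi^2_{m-p+l},\qquad l=1,\dots,a.
$$

Scaling $T$ by $e^{-h/2}$ multiplies them by $e^{-h}$.

Let $d_l$ be the smaller of the two degrees of freedom in $y_l$. For $|u|\le d_l/4$, Cauchy–Schwarz bounds the affinity of $y_l$ and $e^{-h}y_l$ by

$$
\big(e^{-uh}\,\mathbb Ey_l^{u}\,\mathbb Ey_l^{-u}\big)^{1/2}\le\exp(-uh/2+Cu^2/d_l).
$$

The inequality uses the gamma-function formula for these moments and $(\log\Gamma)''(x)\le C/x$ for $x\ge1/4$. Choosing $u=c\,d_l\operatorname{sign}(h)\min(1,|h|)$ gives the bound $e^{-cd_l\psi(h)}$, because $\psi(h)\le\min(h^2,|h|)$.

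Since $m-p\ge cn$, we have $\sum_ld_l\ge crp$. Affinity can only increase when passing to a statistic, so $\int\sqrt{gg_h}\le e^{-crp\psi(h)}$. Cauchy–Schwarz, Jensen's inequality and Lemma A1 give

$$
M_t(0,e^hI)\le M_{2t}(0,I)^{1/2}\Big(\int\sqrt{gg_h}\Big)^{2t}\le\exp\{Ct^2rp^2/n-ctrp\psi(h)\}.
$$

Taking $v^{(j)}=0$ in (5), we obtain, for all $v$ and $\Sigma$,

$$
M_t(v,\Sigma)\le\exp\{Ct^2rp^2/n-ctr\Psi\}.\tag{6}
$$

*Step 3: the mean.* Let $c_1\in(0,1)$ be a small constant, fixed below. If $\Psi>c_1\gamma$, then (6) proves the lemma. Assume therefore that $\Psi\le c_1\gamma$.

By Cauchy–Schwarz and (6) at $2t$, an event of probability at most $Ce^{-cr\gamma}$ contributes at most $C\exp(Ct^2rp^2/n-cr\gamma)$ to $M_t$. Such events can be discarded. Since $r\gamma\le n$, this includes events of probability at most $Ce^{-cn}$. We also use $|h|\le4\psi(h)+2$.

Suppose first that $p\le c_1\gamma$. Then $|\log\det\Sigma|\le6c_1\gamma$. By (T1) and (T2), we may assume that $W/m$ has spectrum in $[1/4,4]$ and that $|Z|^2\le5c_1r\gamma$. The projection of $(I+\Sigma)^{-1/2}X\mathbf 1/r$ on the direction of its mean is Gaussian, with mean $\Delta$ and variance at most $1/r$. We may thus also assume $|X|^2\ge r\gamma/4$.

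The bounds $\mathbb E\log\det W\le p\log m$ and $\mathbb E\operatorname{tr}(Z^\top W^{-1}Z)=rp/(m-p-1)$ give $a_{m,r}\ge-\frac{rp}2\log m-Crp$. Using $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$, we find

$$
D(v,\Sigma)\le Cc_1r\gamma-\frac N2\log\Big(1+\frac{r\gamma}{16m}\Big),
$$

with $C$ independent of $c_1$. For small enough $c_1$, this is at most $-cr\gamma$, as required.

Suppose next that $p>c_1\gamma$. Then $\Psi<p$, so at least half of the $h_j$ satisfy $|h_j|\le10$. In (5), take $|v^{(j)}|^2=e^{-10}\gamma$ for these indices and $v^{(j)}=0$ for the others. It remains to prove

$$
M_t(v,e^hI)\le C\exp(Ct^2rp^2/n-ctr\gamma)\quad\text{for }|h|\le10,\ |v|^2=e^{-10}\gamma.\tag{7}
$$

Put

$$
y_0=e^{h/2}Z\mathbf 1/\sqrt r,\qquad y=y_0+\sqrt r\,v,\qquad S=\{W+e^hZ(I-\mathbf 1\mathbf 1^\top/r)Z^\top\}^{-1}.
$$

Then $y_0\sim N(0,e^hI)$ is independent of $S$, and

$$
D(v,e^hI)-D(0,e^hI)=-\frac N2\log\frac{1+y^\top Sy}{1+y_0^\top Sy_0}.
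$$

We may assume that $nS$ has spectrum in $[c,C]$ and that $|y_0|^2\le Cn$. Given such an $S$, the inequality $2\sqrt r\,v^\top Sy_0\ge-\frac r2v^\top Sv$ fails with probability at most $e^{-cr\gamma}$. When it holds, the displayed difference is at most $-cr\gamma$. Applying (6) to $M_t(0,e^hI)$ proves (7). □

**Proof of Proposition 2.** Since $\Lambda$ is affine invariant, take group $k$ to be $N(0,I)$. Put $m=|A_0|-1$, $N=m+r$ and $W=W_{A_0}$. Then $W\sim\mathcal W_p(m)$ is independent of $\bar X_{A_0}$. With $L(x)=\int_{x-p}^x\log y\,dy$, (1) becomes

$$
q(A)=-\frac{|A|}2\log\det W_A+\varphi(|A|),\qquad\varphi(x)=x\log\frac xn+\frac x2\{L(x)-p\}.
$$

The expected log-determinant of $\mathcal W_p(x)$ is

$$
L_0(x)=\sum_{j=0}^{p-1}\big\{\log2+(\log\Gamma)'((x-j)/2)\big\}.
$$

The expansions $(\log\Gamma)'(y)=\log y+O(1/y)$ and $(\log\Gamma)''(y)=1/y+O(1/y^2)$ give, for $m\le x\le n$,

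$$
|L_0(x)-L(x+1)|\le Cp/n,\qquad|L_0'(x)-L'(x+1)|\le Cp/n^2.\tag{8}
$$

Since $2a_{m,r}=mL_0(m)-NL_0(N)+rp$, the mean value theorem yields

$$
|\varphi(N+1)-\varphi(m+1)+a_{m,r}|\le Cr.\tag{9}
$$

*(i)* Let $X$ have columns $x_i=X_i-\bar X_{A_0}$, $i\in I$. Then

$$
W_A=W+X\big(I_r-\mathbf 1\mathbf 1^\top/(N+1)\big)X^\top.
$$

The middle matrix lies between $0$ and $I_r$ and has determinant $(m+1)/(N+1)$. Hence $\det W_A\ge\det W$ and $\det W_A\ge\frac{m+1}{N+1}\det(W+XX^\top)$. By (9),

$$
\Lambda(A)-\Lambda(A_0)\le F(W,X)+\frac12\sum_{i\in I}(\log\det\Sigma_{k_i}+|\xi_i|^2)-a_{m,r}+Cr.
$$

Assume first that $s=tN$ is an integer. Then

$$
\det(W+XX^\top)^{-s/2}=(2\pi)^{-ps/2}\int_{\mathbb R^{p\times s}}e^{-\operatorname{tr}(Y^\top WY)/2}\prod_{i\in I}e^{-|Y^\top x_i|^2/2}\,dY.
$$

Given $Y$ and the observations in $A_0$, the expectation over the inserted observations factorizes. Apply Hölder's inequality to these $r$ factors, integrating over $Y$ and the observations in $A_0$. The $r$-th power of a factor corresponds to inserting $r$ observations from a single group, so

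$$
\mathbb Ee^{t[\Lambda(A)-\Lambda(A_0)]}\le e^{Ctr}\prod_{i\in I}\Big\{\mathbb E\,M_t\big(\mu_{k_i}-\bar X_{A_0},\Sigma_{k_i}\big)\Big\}^{1/r}.
$$

A one-dimensional projection shows that $|(I+\Sigma_j)^{-1/2}(\mu_j-\bar X_{A_0})|\ge\Delta_{kj}/2$, except with probability $e^{-m\Delta_{kj}^2/8}\le e^{-cr\Delta_{kj}^2}$. The quantity $\Psi$ of Lemma A2 for $\Sigma_j$ equals $\Psi_{kj}$. That lemma therefore proves (i) when $tN$ is an integer.

For general $t$, apply Jensen's inequality with $t'=\lceil tN\rceil/N$. Since $t'\le t+1/N$, the extra term in the exponent is at most $Ctrp^2/(nN)\le Ctr$.

*(ii)* Complete an orthonormal basis of the contrasts within $A_0$ to one of the contrasts within $A$. This gives $W_A=W+ZZ^\top$, with $Z$ standard Gaussian and independent of $W$. Also,

$$
\sum_{i\in I}|X_i|^2=|Z|^2+\zeta,\qquad\zeta=|A||\bar X_A|^2-|A_0||\bar X_{A_0}|^2.
$$

By (9),

$$
\Lambda(A)-\Lambda(A_0)\ge D(0,I)+\tfrac12\zeta-\tfrac12\log(\det W_A/\det W)-Cr.
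$$

Lemma A1 controls the first term. The variable $\zeta$ is a trace-zero Gaussian quadratic form, with operator norm at most one and squared Frobenius norm $2pr/|A|$, so (T2) applies. Finally,

$$
\mathbb E\frac{\det W_A}{\det W}=\prod_{j=1}^p\Big(1+\frac r{m-j-1}\Big)\le e^{Cr}.
$$

Hölder's and Jensen's inequalities give (ii).

*(iii)* Put $a=|A_0|$. By (8), $|\mathbb E\Lambda(A_0)|\le Cn$. By Bartlett's decomposition, $2\Lambda(A_0)$ is distributed as a constant plus

$$
\chi^2_{p(p+1)/2}+\sum_{j=1}^p(U_j-a\log U_j),\qquad U_j\sim\chi^2_{a-j},
$$

with independent terms. The moment generating function of $U_j-a\log U_j$ is proportional to $\Gamma(y)z^{-y}$, where $y=(a-j)/2-ta$ and $z=1/2-t$. For $|t|\le c$, its logarithm has second derivative

$$
a^2\Big\{(\log\Gamma)''(y)-\frac1y\Big\}+\frac{j^2}{4yz^2}\le Cp.
$$

Summing over $j$ and including the chi-square term proves (iii). □

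**Proof of Theorem 1.** *Step 1: admissibility of $\mathcal G$.* By (T1), with probability at least $1-2e^{-2n}$,

$$
\sum_{i=1}^n\xi_i\xi_i^\top\preceq16nI.\tag{10}
$$

For $A\subseteq G_k$ with $|A|\ge\varepsilon^2n$, put $\tilde W_A=\Sigma_k^{-1/2}W_A\Sigma_k^{-1/2}$. By (T2), there is $\eta\in(0,1)$, depending only on $\varepsilon$, such that $P(u^\top\tilde W_Au\le\eta n)\le e^{-4n}$ for every unit vector $u$.

For $p\le cn$, the sphere has a $\sqrt\eta/8$-net with at most $e^n$ points. Under (10), the map $u\mapsto(u^\top\tilde W_Au)^{1/2}$ is $4\sqrt n$-Lipschitz. A union bound over the net and the at most $2^n$ sets gives $\tilde W_A\succeq(\eta n/4)I$ for all these sets, outside a further event of probability $e^{-2n}$. Thus $\mathcal G$ is admissible with $\rho=\eta/64$.

*Step 2: the composition of admissible blocks.* Consider a block $A$ with $|A|\ge\varepsilon n$. Let $k(A)$ maximize $|A\cap G_k|$, breaking ties by index, and put $A^0=A\cap G_{k(A)}$. Since $K\le1/\varepsilon$, we have $|A^0|\ge\varepsilon^2n$. Call a partition into such blocks *tame* if

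$$
|A\cap G_j|\,\Delta^2_{j,k(A)}\le C_0n\quad\text{for all blocks }A\text{ and all }j.\tag{11}
$$

This property does not depend on the data.

Under (10), every admissible partition is tame, for a suitable $C_0$. Indeed, let $I=A\cap G_j$ be nonempty, with $j\ne k=k(A)$, and put $u=\bar X_I-\bar X_{A^0}$. Since $|I|\le|A^0|$,

$$
\tfrac12|I|\,uu^\top\preceq W_A\preceq W_{A^0}/\rho\preceq(16n/\rho)\Sigma_k.
$$

Also, (10) bounds the norm of the average of the $\xi_i$ over any set $S$ by $4\sqrt{n/|S|}$. The triangle inequality in the norm defined by $(\Sigma_j+\Sigma_k)^{-1}$ now gives $\Delta_{jk}\le C\sqrt{n/|I|}$.

Let $A$ belong to a tame partition, and put $r_A=|A\setminus A^0|$. If $r_A\ge1$, some group $j\ne k(A)$ supplies at least $\varepsilon r_A$ of these indices. By (11), $\min(\Delta^2_{j,k(A)},n/r_A)\ge c\Delta^2_{j,k(A)}$. Proposition 2(i), (A3) and $\beta\ge C$ imply

$$
\log\mathbb Ee^{t[\Lambda(A)-\Lambda(A^0)]}\le C+Ct^2r_Ap^2/n-ct\beta r_A,\qquad0<t\le c.\tag{12}
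$$

*Step 3: the number of blocks.* Put $r(\mathcal P)=\sum_{A\in\mathcal P}r_A$. There are at most $\varepsilon^{-n}$ tame partitions, each with at most $1/\varepsilon$ blocks. Take $t=c/\omega$, so that $t^2p^2\le Cn$. Apply Hölder's inequality to (12), followed by Markov's inequality and a union bound. With probability at least $1-e^{-n}$, all tame partitions satisfy

$$
\sum_{A\in\mathcal P}[\Lambda(A)-\Lambda(A^0)]\le Cn\omega-c\beta r(\mathcal P).
$$

Likewise, by Proposition 2(iii), with probability at least $1-e^{-n}$ we have $|\Lambda(A)|\le Cn\omega$ for every subset $A$ of a group with $|A|\ge\varepsilon^2n$. On these events,

$$
\mathrm{DQ}(\mathcal P)-\mathrm{DQ}(\mathcal G)\le C\omega-c\beta\,r(\mathcal P)/n-\kappa(|\mathcal P|-K).\tag{13}
$$

If the map $A\mapsto k(A)$ is not onto, then $r(\mathcal P)\ge\varepsilon n$, and the right side of (13) is at most $C\omega-c\varepsilon\beta+\kappa/\varepsilon$. If the map is onto but not one-to-one, then $|\mathcal P|>K$, and the right side is at most $C\omega-\kappa$. For a large enough constant in the theorem, both bounds are at most $-\kappa/2$. This proves (ii), and it proves (iii) unless the map is a bijection.

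*Step 4: the error rate.* Fix a tame $\mathcal P$ for which the map is a bijection, and let $r=r(\mathcal P)$. Then $\mathrm{err}(\mathcal P)\le r/n$, and

$$
n[\mathrm{DQ}(\mathcal P)-\mathrm{DQ}(\mathcal G)]=\sum_A[\Lambda(A)-\Lambda(A^0)]-\sum_A[\Lambda(G_{k(A)})-\Lambda(A^0)].
$$

The sets $G_{k(A)}\setminus A^0$ also have total size $r$. Call $\mathcal P$ *competitive* if $r\ge1$ and the displayed quantity is at least $-\kappa r/2$. By (12), Proposition 2(ii), Hölder's inequality and $\beta\ge C\kappa$,

$$
P(\mathcal P\text{ is competitive})\le\exp(C+Ct^2rp^2/n-ct\beta r).
$$

Take $t$ to be a small constant times $\min(1,n\beta/p^2)$. Our assumptions allow $R$ to exceed any prescribed constant, so this probability is at most $e^{-2c_2Rr}$ for some $c_2>0$.

At most $(en/(\varepsilon r))^r$ such partitions have a given value of $r$. Put $r_0=(en/\varepsilon)e^{-c_2R}$. For $r\ge r_0$, the probability that one of them is competitive is at most $e^{-c_2Rr}$. Let $e_n$ be the largest value of $r/n$ among competitive partitions, or zero if there are none. Then

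$$
\mathbb Ee_n\le r_0/n+\sum_{r\ge1}e^{-c_2Rr}\le e^{-cR}.
$$

A competitive partition has error at most $e_n$. Any other partition considered in this step satisfies $r/n\le(2/\kappa)[\mathrm{DQ}(\mathcal G)-\mathrm{DQ}(\mathcal P)]$. This proves (iii). The statements about $\hat{\mathcal P}$ follow from (i)–(iii). □

**Proof of Theorem 2.** All means in this proof are zero. Let $d=\lfloor p/2\rfloor$, so that $d\ge p/3$, and let $O$ be a Haar orthogonal $d\times d$ matrix. For $0<x\le1/2$, define

$$
\Sigma_O=\begin{pmatrix}I&\sqrt x\,O\\\sqrt x\,O^\top&I\end{pmatrix},
$$

appending a unit diagonal entry if $p$ is odd. Let $\phi_O$ and $\phi$ be the densities of $N(0,\Sigma_O)$ and $N(0,I)$. Gaussian integration gives

$$
\int\phi_O\phi_{O'}/\phi=\det(I-xOO'^\top)^{-1}.\tag{14}
$$

We use two classical results of invariant theory [22]. By the Molien–Weyl formula, the coefficient of $\prod_ix_i^{l_i}$ in $\mathbb E\prod_{i\le a}\det(I-x_iO)^{-1}$ is the dimension of the space of orthogonally invariant polynomials in $a$ vectors of $\mathbb R^d$ with multidegree $(l_i)$. By the first fundamental theorem, these invariants are generated by the inner products of the vectors. Thus, coefficient by coefficient,

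$$
0\le\mathbb E\prod_{i\le a}\det(I-x_iO)^{-1}\le\prod_{i\le j\le a}(1-x_ix_j)^{-1}.\tag{15}
$$

*(i)* Give $\lfloor n/4\rfloor$ observations independent uniform labels in $\{1,2\}$. Fix the other labels as evenly as possible, which ensures (A2). If an estimator has two blocks, name them so that at least half of the fixed labels are correct. The opposite naming makes at least $3n/8$ errors. Hence $n\,\mathrm{err}$ is at least the number of errors on the random labels under our naming. If the estimator does not have two blocks, the same holds for arbitrary guesses.

Fix one observation with a random label, and reveal all other labels. Let $\mathcal K$ be the Kullback–Leibler divergence of the data law under label 1 from that under label 2. Any guess errs with probability at least $\frac14e^{-\mathcal K}$ ([23], Lemma 2.6). It therefore suffices to construct parameters, possibly random, that satisfy (A3) and give $\mathcal K\le CR+1$.

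If $\beta\ge p^2/n$, take $\Sigma_1=\operatorname{diag}(e^{-h},1,\dots,1)$ and $\Sigma_2=I$, with $h=4\beta+2$. Then $\Psi_{12}=\psi(h)\ge\beta$ and $\mathcal K\le h/2=2R+1$.

If $\beta<p^2/n$, take $\Sigma_1=\Sigma_O$, $\Sigma_2=I$ and $x=8\beta/d\le1/2$. For every $O$,

$$
\Psi_{12}=\frac d2\log(1-x/4)-\frac d4\log(1-x)\ge\frac{dx}8=\beta.
$$

Let $\mathcal K_a$ be the divergence of $\mathbb E_O\phi_O^{\otimes a}$ from $\phi^{\otimes a}$. By Jensen's inequality, (14) and (15),

$$
\mathcal K_a\le\log\mathbb E\det(I-xO)^{-a}\le-\frac{a(a+1)}2\log(1-x^2).
$$

If $a<n$ of the revealed labels equal 1, the chain rule gives $\mathcal K=\mathcal K_{a+1}-\mathcal K_a$. These increments are nondecreasing in $a$, because the mixture is exchangeable and conditioning reduces entropy. Therefore

$$
\mathcal K\le\mathcal K_{2n}/n\le4nx^2\le Cn\beta^2/p^2=CR.
$$

*(ii)* Compare the single group $N(0,I)$ with two groups having covariances $\Sigma_O$ and $\Sigma_{-O}$ and independent uniform labels. Take $x=2\beta/d$, so that $nx^2\to0$. The separation is $-\frac d2\log(1-x)\ge\beta$, and (A2) holds with probability tending to one.

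Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. By (14), the second moment of the likelihood ratio under the single group is $\mathbb E\prod_i\det(I-x\epsilon_iO)^{-1}$. Averaging over the signs keeps exactly the monomials whose exponents are all even, so it preserves (15). Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, the second moment is at most

$$
\mathbb E\prod_{i\le j}(1-x^2\epsilon_i\epsilon_j)^{-1}\le e^{nx^2/2+n^2x^4}\,\mathbb Ee^{x^2(\sum_i\epsilon_i)^2/2}\le\frac{e^{nx^2/2+n^2x^4}}{\sqrt{1-nx^2}}\longrightarrow1.
$$

The total variation distance between the two data laws thus tends to zero. This remains true after conditioning the labels on (A2). The two error probabilities of any estimator of $K$ then sum to at least $1-o(1)$, which proves (ii). □
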